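# A short proof of the robust Bellman equation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Iyengar's theorem that, under Rectangularity, the maximin value of a Markov decision process with ambiguous transition probabilities solves the robust Bellman equation. The proof has one main step: deleting the last decision epoch, and applying the Bellman operator to the terminal reward, does not change the value. The finite horizon equation, the sufficiency of deterministic Markov policies and the discounted equation all follow from this step. No policy is evaluated, no strategy for the whole horizon is constructed, and no fixed point theorem is used. State and action sets are countable, ambiguity sets are arbitrary, policies may be randomized and history dependent, and finite horizon rewards may be unbounded.

## 1 Introduction

This paper concerns the basic theorem of robust dynamic programming (DP). A decision maker controls a system whose transition law, at each state-action pair, is only known to lie in a given set. The decision maker announces a policy, and an adversary then selects the transition laws that minimize its expected reward. Iyengar (2005) showed that if the adversary's choice at one epoch does not constrain its other choices, then the maximin value satisfies a Bellman equation and deterministic Markov policies suffice. Following Epstein and Schneider (2003), he called this condition Rectangularity. Nilim and El Ghaoui (2005) independently treated finite state and action sets.

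Earlier proofs mostly follow one of two routes. Iyengar splits off the first epoch, derives a recursion for the worst-case value of a fixed policy, and then optimizes by attaching nearly optimal continuation policies. Markov optimality and the discounted problem are argued separately. Bäuerle and Glauner (2020) also pass through fixed-policy recursions in their extension to Borel spaces.

The second route, the shortest we know of in the literature, is *verification*, which goes back to Shapley (1953). One first solves the Bellman equation, by Banach's theorem in the discounted case. From the solution one builds a strategy for each player, and then bounds its payoff against every opponent by induction or telescoping. Wang (2026, Appendix D) gives a recent finite horizon instance. For treatments based on the Bellman fixed point, see Wang et al. (2023) and Grand-Clément (2026).

In this paper we compare the *values* of two problems whose horizons differ by one. This requires changing each player's choice at a single epoch, and it gives an exact identity. Table 1 lists the steps that are kept and those that become unnecessary.

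| Step | Iyengar | Verification | This paper |
|---|---|---|---|
| Nearly optimal choices for one epoch | yes | yes | yes |
| Contraction inequality and tail estimate | yes | yes | yes |
| Recursion for the worst-case value of a fixed policy | yes | no | no |
| Separate argument reducing to Markov policies | yes | no | no |
| Whole-horizon strategies, with errors summed over epochs | yes | yes | no |
| Completeness and Banach's fixed point theorem | yes | yes | no |

Table 1: Steps used to prove the two Bellman equations and Markov optimality

The ingredients are classical. Blackwell (1964) removes history dependence in non-robust DP by starting at the last stage. The closest precedent is Bertsekas (2005, Section 1.6), who eliminates the last stage in minimax control with deterministic Markov policies and set-valued disturbances. Shapiro (2017) studies a related interchange principle for risk measures. Deriving the discounted equation from finite horizons is standard in non-robust DP (Bertsekas, 2007, Section 1.2). Our contribution is to combine these ideas into one argument that proves Iyengar's theorem in its full generality.

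Section 2 treats the finite horizon and Section 3 the discounted infinite horizon. Section 4 concludes. Appendix A extends the Bellman equation to infinite values, and shows by example that two qualifications we attach to Iyengar's other statements cannot be omitted. His results are numbered as in the May 2004 report version.

## 2 Finite horizon robust dynamic programming

The decision epochs are $t=0,\dots,N-1$. The state sets $\mathcal S_t$ and action sets $\mathcal A_t(s)$ are nonempty and finite or countably infinite. Each pair $(s,a)$ has an arbitrary nonempty set $\mathcal P_t(s,a)$ of probability measures on $\mathcal S_{t+1}$. The rewards $r_t(s,a,s')$ and the terminal reward $r_N(s)$ are real and need not be bounded.

Write $h_t=(s_0,a_0,\dots,s_t)$ for a history. A *decision rule* $d_t$ assigns to each $h_t$ a probability measure $d_t(\cdot\mid h_t)$ on $\mathcal A_t(s_t)$. A *response* $p_t$ assigns to each $h_t$ and $a\in\mathcal A_t(s_t)$ a measure $p_t(\cdot\mid h_t,a)\in\mathcal P_t(s_t,a)$. Either is *Markov* if it depends on $h_t$ only through $s_t$.

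Let $\Pi$ be the set of all policies $\pi=(d_t)$, and $\Sigma$ the set of all sequences of responses $\sigma=(p_t)$. Let $\Pi_{MD}$ consist of the policies whose rules are deterministic and Markov, and $\Sigma_M$ of the sequences of Markov responses.

**Assumption 1 (Rectangularity)** *Given the initial state, the measures on histories available to the adversary against $\pi$ are*
$$
\prod_t d_t(a_t\mid h_t)\,p_t(s_{t+1}\mid h_t,a_t),\qquad \sigma=(p_t)\in\Sigma .
$$

Iyengar allows only Markov responses against deterministic Markov rules. Theorem 2 covers that convention too.

Let $\mathbf E^{\pi,\sigma}_{h_n}$ denote expectation for the process started from $h_n$, and $\mathbf E^p$ expectation over a next state $s'$ with law $p$. We compute expectations as iterated weighted sums, last variable first. Terms of weight zero are omitted, and a sum whose positive part is infinite equals $+\infty$. By the Fubini–Tonelli theorem this is the ordinary expectation whenever the latter exists. The operation is always defined, is monotone, and commutes with adding a real constant, so we need no integrability hypothesis.

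The robust value function is
$$
V_n^*(h_n)=\sup_{\pi\in\Pi}\inf_{\sigma\in\Sigma}\mathbf E^{\pi,\sigma}_{h_n}\Big[\sum_{t=n}^{N-1}r_t(s_t,a_t,s_{t+1})+r_N(s_N)\Big]. \tag{1}
$$
Define $v_N=r_N$ and
$$
v_m(s)=\sup_{a\in\mathcal A_m(s)}\ \inf_{p\in\mathcal P_m(s,a)}\mathbf E^p\big[r_m(s,a,s')+v_{m+1}(s')\big],\qquad m<N. \tag{2}
$$
In this section the $v_m$ are real valued. Appendix A shows that this is the same as asking that the $V_n^*$ be real valued, and that Theorem 1 holds even when they are not.

**Theorem 1 (Bellman equation)** *For all $n$ and $h_n$ we have $V_n^*(h_n)=v_n(s_n)$. In particular, $V_N^*(h_N)=r_N(s_N)$ and, for $n<N$,*
$$
V_n^*(h_n)=\sup_{a\in\mathcal A_n(s_n)}\ \inf_{p\in\mathcal P_n(s_n,a)}\mathbf E^p\big[r_n(s_n,a,s')+V_{n+1}^*(h_n,a,s')\big].
$$

**Proof:** Fix $h_n$ and omit it from the notation. For $n\le m\le N$, consider the problem that stops at epoch $m$ with terminal reward $v_m$. Its payoff and value are
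$$
X_m=\sum_{t=n}^{m-1}r_t(s_t,a_t,s_{t+1})+v_m(s_m),\qquad W_m=\sup_\pi\inf_\sigma\mathbf E^{\pi,\sigma}[X_m].
$$
Since $W_N=V_n^*(h_n)$ and $W_n=v_n(s_n)$, it suffices to show that $W_{m+1}=W_m$.

Fix $m<N$ and $\epsilon>0$. By (2) there are a deterministic Markov rule $\bar d$ and a Markov response $\bar p$ such that, in every state $s$,
$$
\begin{aligned}
\mathbf E^{p}\big[r_m(s,\bar d(s),s')+v_{m+1}(s')\big]&\ge v_m(s)-\epsilon &&\text{for all }p\in\mathcal P_m(s,\bar d(s)),\\
\mathbf E^{\bar p(\cdot\mid s,a)}\big[r_m(s,a,s')+v_{m+1}(s')\big]&\le v_m(s)+\epsilon &&\text{for all }a\in\mathcal A_m(s).
\end{aligned} \tag{3}
$$
For any $\pi$ and $\sigma$, obtain $\bar\pi$ and $\bar\sigma$ by replacing their entries at epoch $m$ with $\bar d$ and $\bar p$. These replacements do not affect the expectation of $X_m$. Adding the earlier rewards to (3) and averaging therefore gives
$$
\mathbf E^{\bar\pi,\sigma}[X_{m+1}]\ge\mathbf E^{\pi,\sigma}[X_m]-\epsilon,\qquad
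\mathbf E^{\pi,\bar\sigma}[X_{m+1}]\le\mathbf E^{\pi,\sigma}[X_m]+\epsilon. \tag{4}
$$
Now $\bar\pi$ is a policy, and $\bar\sigma$ is available to the adversary by Rectangularity. Hence
$$
W_m-\epsilon\le\sup_\pi\inf_\sigma\mathbf E^{\bar\pi,\sigma}[X_{m+1}]\le W_{m+1}\le\sup_\pi\inf_\sigma\mathbf E^{\pi,\bar\sigma}[X_{m+1}]\le W_m+\epsilon .
$$
Let $\epsilon\to0$. ■

A verification proof uses the same inequalities (3), but imposes them at all epochs and carries the errors through the horizon. Here $\epsilon$ disappears within one epoch. For the finite horizon alone this is a modest saving. The larger one comes in Section 3.

**Theorem 2 (Markov optimality)** *The value (1) is unchanged if $\pi$ ranges over any set between $\Pi_{MD}$ and $\Pi$, and $\sigma$ ranges over any set between $\Sigma_M$ and $\Sigma$. The latter set may depend on $\pi$.*

**Proof:** Any such value lies between the values for the pairs $(\Pi_{MD},\Sigma)$ and $(\Pi,\Sigma_M)$. Both pairs are closed under $\pi\mapsto\bar\pi$ and $\sigma\mapsto\bar\sigma$. The proof of Theorem 1 thus applies to each of them unchanged, and both values equal $v_n(s_n)$. ■

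These two results give Theorem 1, Corollary 1 and Theorem 2 of Iyengar (2005).

**Remark 1** *The optimistic version, in which every infimum is replaced by a supremum, has the same proof. In that case $\mathbf E^{\pi,\sigma}[X_{m+1}]\le\mathbf E^{\pi,\sigma}[X_m]$ always holds, and a jointly $\epsilon$-optimal choice of $\bar d$ and $\bar p$ gives $\mathbf E^{\bar\pi,\bar\sigma}[X_{m+1}]\ge\mathbf E^{\pi,\sigma}[X_m]-\epsilon$.*

## 3 Infinite horizon robust dynamic programming

Now let $t=0,1,2,\dots$, and let $\mathcal S$, $\mathcal A(s)$, $\mathcal P(s,a)$ and $r$ be independent of $t$. As in Iyengar (2005), the reward is bounded, say $|r|\le R$, and is discounted by $\lambda\in(0,1)$. Policies and sequences of responses are now infinite, and the products in Assumption 1 specify the law of the trajectory. The robust value is
$$
V^*(s)=\sup_{\pi\in\Pi}\inf_{\sigma\in\Sigma}\mathbf E^{\pi,\sigma}_s\Big[\sum_{t=0}^\infty\lambda^t r(s_t,a_t,s_{t+1})\Big]. \tag{5}
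$$
Let $\mathbf V$ be the space of bounded functions on $\mathcal S$ with the supremum norm. It contains $V^*$, and is mapped into itself by
$$
\mathcal LU(s)=\sup_{a\in\mathcal A(s)}\ \inf_{p\in\mathcal P(s,a)}\mathbf E^p\big[r(s,a,s')+\lambda U(s')\big].
$$

**Theorem 3 (Bellman equation)**

*(a) For all $U,U'\in\mathbf V$ we have $\|\mathcal LU-\mathcal LU'\|\le\lambda\|U-U'\|$.*

*(b) For every $U\in\mathbf V$ the iterates $\mathcal L^NU$ converge to $V^*$, and $V^*$ is the unique solution in $\mathbf V$ of $\mathcal LV=V$.*

*(c) The value (5) is unchanged by the restrictions in Theorem 2. In particular, deterministic Markov policies suffice.*

**Proof:** If two bounded payoffs differ by at most $c$ everywhere, then so do their expectations, and hence their maximin values. For the payoffs $r+\lambda U$ and $r+\lambda U'$ this is (a).

Consider the $N$-epoch problem with rewards $\lambda^tr$ and terminal reward $\lambda^NU$. Recursion (2) gives $v_m=\lambda^m\mathcal L^{N-m}U$, so by Theorem 1 its value is $\mathcal L^NU$. Comparing its payoff with the payoff in (5), we get
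$$
\|V^*-\mathcal L^NU\|\le\lambda^N\Big(\|U\|+\frac R{1-\lambda}\Big). \tag{6}
$$
Thus $\mathcal L^NU\to V^*$. Since $\mathcal L$ is continuous by (a), $\mathcal LV^*=\lim_N\mathcal L^{N+1}U=V^*$. If $\mathcal LU=U$, then $U=\lim_N\mathcal L^NU=V^*$. This proves (b).

By Theorem 2, estimate (6) also holds with the value for $(\Pi_{MD},\Sigma)$ or $(\Pi,\Sigma_M)$ in place of $V^*$. These two values therefore equal $V^*$, and every value in (c) lies between them. ■

Banach's theorem is not needed because (5) already supplies the limit of the iterates. Part (c) contains Iyengar's Theorem 4, for which he appeals to robust extensions of results in Puterman (1994).

Restricting the action sets gives the remaining statements. For a nonempty set $\mathcal D$ of deterministic Markov rules, let $\mathcal A_{\mathcal D}(s)=\{d(s):d\in\mathcal D\}$ and $\overline{\mathcal D}=\prod_s\mathcal A_{\mathcal D}(s)$. Let $\mathcal L_{\mathcal D}$ be the operator $\mathcal L$ with the supremum taken over $\mathcal A_{\mathcal D}(s)$, and write $\mathcal L_d=\mathcal L_{\{d\}}$.

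**Corollary 1**

*(a) The operator $\mathcal L_{\mathcal D}$ is a $\lambda$-contraction. Its unique fixed point in $\mathbf V$ is the robust value over the policies whose rules all lie in $\overline{\mathcal D}$. In particular, the worst-case value $V^d$ of the stationary policy $(d,d,\dots)$ is the unique fixed point of $\mathcal L_d$.*

*(b) For each $\epsilon>0$ there is a deterministic Markov rule $d$ with $\mathcal L_dV^*\ge V^*-(1-\lambda)\epsilon$. Every such rule satisfies $\|V^*-V^d\|\le\epsilon$.*

**Proof:** Part (a) is Theorem 3 for the action sets $\mathcal A_{\mathcal D}(s)$. In (b), the equation $\mathcal LV^*=V^*$ shows that $d$ exists and that $\mathcal L_dV^*\le V^*$. Hence
$$
\|V^*-V^d\|\le\|V^*-\mathcal L_dV^*\|+\|\mathcal L_dV^*-\mathcal L_dV^d\|\le(1-\lambda)\epsilon+\lambda\|V^*-V^d\|,
$$
which rearranges to the claim. ■

This gives Iyengar's Theorem 5 and Corollary 2, with one correction. His Theorem 5(b) has $\mathcal D$ in place of $\overline{\mathcal D}$, and is false in that generality (Example 2). The two sets coincide in both cases he uses. His proof assumes that, for each tolerance, a single rule in $\mathcal D$ nearly attains the supremum at the fixed point in all states. Under that assumption, part (b) for the action sets $\mathcal A_{\mathcal D}(s)$ yields his statement as written.

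## 4 Conclusion

Rectangularity enters the proof once: it lets the adversary change its response at one epoch and keep the others. As a result, the last epoch can be deleted without changing the value. Repeating the deletion gives the finite horizon Bellman equation. The replacements are deterministic and Markov, which gives Markov optimality. Letting the horizon grow gives the discounted equation, including existence and uniqueness of its solution.

## A Infinite values and restricted decision rules

With unbounded rewards, (1) and (2) may take the values $\pm\infty$. The proof of Theorem 1 then needs different choices of $\bar d$ and $\bar p$.

**Proposition 1** *Theorem 1 holds without the assumption that the $v_m$ are real valued. If no $v_m$ takes the value $+\infty$, then $\Pi$ may be replaced by $\Pi_{MD}$ in (1).*

**Proof:** We again show that $W_{m+1}=W_m$.

Where $v_m(s)$ is real, choose $\bar d(s)$ as before. Where $v_m(s)=-\infty$, choose any action. Where $v_m(s)=+\infty$, choose for each $k\ge1$ an action whose infimum in (2) is at least $2^k$, and let $\bar d$ use the $k$th choice with probability $2^{-k}$. In such a state the conditional expectation of $X_{m+1}$ is $+\infty$ against every response. So the first inequality in (4) holds, and $W_{m+1}\ge W_m$. Only the value $+\infty$ required randomization.

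For the reverse inequality, write $Z\succ Y$ if $Z\ge Y$, with strict inequality wherever $Y<+\infty$. We claim that for any iterated expectation and real $c$,
$$
\mathbf E[Y]<c\quad\Longrightarrow\quad \mathbf E[Z]<c\ \text{ for some }Z\succ Y. \tag{7}
$$
For a single sum, $Y^+$ has finite expectation. By monotone convergence, $Z=\max\{Y,-k\}+1/k$ works for large $k$.

For an iterated sum, let $Y'(x)$ be the innermost sum of $Y(x,\cdot)$. By induction on the number of sums, there is $Z'\succ Y'$ with $\mathbf E[Z']<c$. Where $Z'(x)$ is real, the single sum case gives $Z(x,\cdot)\succ Y(x,\cdot)$ with innermost sum below $Z'(x)$. Elsewhere $Z'(x)=+\infty$, and we put $Z(x,\cdot)=+\infty$. This proves (7).

Now fix $\pi$, $\sigma$ and a real $c>\mathbf E^{\pi,\sigma}[X_m]$. By (7) there is a function $Z\succ X_m$ of $h_m$ with $\mathbf E^{\pi,\sigma}[Z]<c$. For each $h_m$ extending $h_n$ and each action $a$, (2) provides $\bar p(\cdot\mid h_m,a)\in\mathcal P_m(s_m,a)$ under which the conditional expectation of $X_{m+1}$ is at most $Z(h_m)$. Then $\mathbf E^{\pi,\bar\sigma}[X_{m+1}]<c$. Thus $\inf_\sigma\mathbf E^{\pi,\sigma}[X_{m+1}]\le\inf_\sigma\mathbf E^{\pi,\sigma}[X_m]$ for every $\pi$, and $W_{m+1}\le W_m$. ■

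The hypothesis that the $v_m$ are real is also necessary for any of the restricted value functions in Theorem 2 to be real. Indeed, suppose $n$ is the largest index for which some $v_n(s)$ is infinite, and start from a history ending in $s$. For both pairs in the proof of Theorem 2, the deletions $W_N=\dots=W_{n+1}$ remain valid. If $v_n(s)=+\infty$, single actions guarantee arbitrarily high levels. If $v_n(s)=-\infty$, a Markov response can hold all actions below any given level. In either case $W_{n+1}=v_n(s)$ is infinite.

**Example 1 (Deterministic policies need not suffice when a value is $+\infty$)** Let $N=2$. At epoch 0 there is one state and one action. The system moves to state 1 with a probability $\alpha\in(0,1]$ chosen by the adversary, and otherwise to state 0. In state 1 the decision maker names a positive integer and receives that amount. All other rewards are zero. A deterministic policy that names $k$ has worst-case value $\inf_\alpha\alpha k=0$. A randomized policy whose integer has infinite mean has worst-case value $+\infty$.

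**Example 2 ($\overline{\mathcal D}$ cannot be replaced by $\mathcal D$)** Let $\mathcal S=\mathcal A(s)=\{0,1\}$, and let the next state always be uniformly distributed. The reward is 1 if $a=s$ and 0 otherwise. Let $\mathcal D$ consist of the two constant rules. The fixed point of $\mathcal L_{\mathcal D}$ is $1/(1-\lambda)$. A sequence of rules from $\mathcal D$ earns expected reward $1/2$ at every epoch after the first, so its value is at most
$$
1+\frac{\lambda}{2(1-\lambda)}<\frac1{1-\lambda}.
$$

## References

Bäuerle, N. and Glauner, A. (2020). Distributionally robust Markov decision processes and their connection to risk measures. arXiv:2007.13103.

Bertsekas, D. P. (2005). *Dynamic Programming and Optimal Control*, Vol. I, 3rd edition. Athena Scientific.

Bertsekas, D. P. (2007). *Dynamic Programming and Optimal Control*, Vol. II, 3rd edition. Athena Scientific.

Blackwell, D. (1964). Memoryless strategies in finite-stage dynamic programming. *Ann. Math. Statist.*, 35(2):863–865.

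Epstein, L. G. and Schneider, M. (2003). Recursive multiple-priors. *J. Econ. Theory*, 113(1):1–31.

Grand-Clément, J. (2026). Robust Markov decision processes: An introduction using convex optimization and game theory. arXiv:2611.06672.

Iyengar, G. N. (2005). Robust dynamic programming. *Math. Oper. Res.*, 30(2):257–280. Report version: CORC Tech Report TR-2002-07, Columbia University, revised May 4, 2004.

Nilim, A. and El Ghaoui, L. (2005). Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.*, 53(5):780–798.

Puterman, M. L. (1994). *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley.

Shapiro, A. (2017). Interchangeability principle and dynamic equations in risk averse stochastic programming. *Oper. Res. Lett.*, 45:377–381.

Shapley, L. S. (1953). Stochastic games. *Proc. Nat. Acad. Sci. USA*, 39(10):1095–1100.

Wang, S., Si, N., Blanchet, J., and Zhou, Z. (2023). On the foundation of distributionally robust reinforcement learning. arXiv:2311.09018.

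Wang, Y. (2026). Breaking the joint action space dependence in distributionally robust multi-agent reinforcement learning. arXiv:2611.32812.
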